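# Dynamic Programming Without a Linear Program in Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a tabular Markov decision process (MDP), dynamic programming and linear programming describe the same computation. Neu and Pike-Burke used this correspondence to connect value-optimistic and model-optimistic algorithms in tabular and linear MDPs, and suggested that their linear programs also apply under zero inherent Bellman error. We show that no small linear program can serve this larger class. We construct an MDP with $d$ features, horizon $d$, five actions and zero inherent Bellman error. Every linear program that gives its optimal value to inverse-polynomial accuracy for all linear rewards has $\exp(\Omega(d^{1/3}))$ inequalities. A dynamic program of polynomial size achieves this accuracy, and in every linear MDP so does a linear program of polynomial size. The lower bound is unconditional and allows arbitrary auxiliary variables. It extends to convex constraints of bounded dimension, and so covers optimism with $f$-divergence confidence sets.

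## 1 Introduction

Reinforcement learning (RL) algorithms are usually derived from one of two descriptions of optimal behavior. The first computes value functions by dynamic programming. The second maximizes reward over occupancy measures, which form the feasible set of a linear program (LP) [2]. Dynamic programs are easy to run. LPs make it easy to add constraints, regularizers and uncertainty about the model.

Neu and Pike-Burke [1] used the duality between these descriptions to show that optimizing over a confidence set of models amounts to dynamic programming with exploration bonuses. To carry this over to linear MDPs, they introduced an LP that constrains occupancy measures through their features. They also remarked that this LP remains feasible and finite for MDPs with zero inherent Bellman error, which we call *Bellman complete*. Completeness is the condition under which dynamic programming stays within the class of linear functions. It is therefore natural to expect a small LP whenever it holds.

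We prove that this expectation is false, whatever variables and constraints the LP uses. There is a Bellman-complete MDP with five actions for which every accurate LP has $\exp(\Omega(d^{1/3}))$ inequalities. The same holds for second-order cone programs, for entropy-regularized programs, and for the model-optimistic programs of [1] with any of the tabular divergences studied there. In contrast, every linear MDP has an accurate LP of polynomial size, and every Bellman-complete MDP has an accurate dynamic program of polynomial size.

The proof has two parts. We first find a convex function that has a short formula but no small approximate LP. We then realize it, up to a negligible error, as the optimal value of an exactly Bellman-complete MDP.

## 2 Background on Markov Decision Processes

**Finite-horizon episodic MDPs.** We consider MDPs with horizon $H$, $A$ actions, measurable state spaces, a fixed initial state $x_1$ and transition kernels $P_h$. Each stage has a feature map $\varphi_h(x,a)\in\mathbb R^d$ with $\|\varphi_h(x,a)\|\le1$. Unmarked vector norms are Euclidean. A parameter $\rho=(\rho_1,\dots,\rho_H)$ defines the rewards $\langle\varphi_h(x,a),\rho_h\rangle$, and is *admissible* if $\|\rho_h\|\le1$ for all $h$. We write $V^*(\rho)$ for the optimal value at $x_1$.

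**Linear function approximation.** The MDP is *linear* [3] if $P_h(\cdot|x,a)$ is a linear function of $\varphi_h(x,a)$. It is *Bellman complete* [4] if, for all $h<H$ and $\theta\in\mathbb R^d$, some vector $\mathcal T_h\theta$ satisfies

$$\mathbb E_{x'\sim P_h(\cdot|x,a)}\Big[\max_{a'}\langle\varphi_{h+1}(x',a'),\theta\rangle\Big]=\langle\varphi_h(x,a),\mathcal T_h\theta\rangle\qquad\text{for all }x,a.\tag{1}$$

Linear MDPs are Bellman complete. Under (1), the optimal action values are $\langle\varphi_h,\theta_h\rangle$, where $\theta_H=\rho_H$ and $\theta_h=\rho_h+\mathcal T_h\theta_{h+1}$. We use general state-action features, as in [4]. The parametrization in [1] is the special case $\varphi(x)\otimes e_a$.

**Optimal control by linear programming.** For a single action, the constraints of the LP in [1, Eq. (3)] read

$$q_{h+1}=P_h^\top W\Phi\omega_h,\qquad \Phi^\top q_h=\Phi^\top W\Phi\omega_h,\qquad q\ge0,$$

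where $\Phi$ is the feature matrix and $W$ is a weight matrix. Completeness does not make this system feasible for every $W$. Take four states with features $(1,-1,0,0)$ and transitions $1\to3$ and $2\to4$, where states 3 and 4 are absorbing. Then (1) holds with $\mathcal T_h=0$, but $x_1=1$ and $W=I$ force $q_2=(0,0,\frac12,-\frac12)$. Another $W$ repairs this example. Our question is whether some repair always exists.

## 3 Convex Formulations in Episodic Reinforcement Learning

We allow any formulation in which the reward enters only through the objective. A *$k$-local program of size $m\ge1$* has a nonempty feasible set

$$Q=\{z\in\mathcal E:\ \Pi_jz\in C_j\ \text{ for }j=1,\dots,m\}.$$

Here $\mathcal E$ is an affine subspace of a Euclidean space of any dimension, each $\Pi_j$ is a linear map into $\mathbb R^k$, and each $C_j\subseteq\mathbb R^k$ is an arbitrary convex set. The objective $\ell(\rho,z)$ is affine in each argument separately, and the value is $U(\rho)=\sup_{z\in Q}\ell(\rho,z)$. The program is *$\varepsilon$-accurate* if $|U(\rho)-V^*(\rho)|\le\varepsilon$ for all admissible $\rho$. It may be designed with full knowledge of the MDP and unlimited computation.

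An LP with $m$ inequalities is 1-local of size $m$. Second-order cone constraints and entropy terms become 3-local after adding variables. Accuracy for a single reward would be a vacuous requirement. Optimism also varies the reward, since the feature-space bonuses of [1, Section 5.2] are perturbations of $\rho$.

Feature-based LPs underlie several algorithms for linear MDPs [7, 8]. Neu and Okolo [9] analyze a relaxed LP under a stronger form of completeness together with a core-set assumption. Under (1) and standard norm bounds, a value-optimistic algorithm learns in polynomial time for any constant number of actions [5]; see [6] for more recent work. Zanette et al. [4] give a Bellman-complete MDP whose transition matrix has large rank, but large rank does not exclude a small LP.

Outside RL, a broad class of discrete dynamic programs is known to yield small LPs [10]. Lower bounds for general LPs go back to Yannakakis [11]. Braun et al. [12] and Fawzi [13] give spectrahedra with no small approximate LP, and Saunderson [14] rules out certain exact lifts by products of simple cones. Hertrich and Loho [15] and Black et al. [16] compare LPs with neural networks and with differences of LPs. A hard polytope can be turned into an MDP with one action per vertex, but that MDP has an LP of size $A$. We know of no published lower bound for Bellman-complete MDPs that is superpolynomial in $d$, $H$, $A$ and $1/\varepsilon$.

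## 4 Small Formulations by Sampling

We first record what is achievable. Part (a) is a standard guarantee for fitted value iteration (cf. [17]). Part (b) is a sampled version of the LP in [1], whose size no longer depends on the number of states.

**Theorem 1.** *Consider a Bellman-complete MDP and $\varepsilon\in(0,1)$. The following hold for some $n_0=\widetilde O(d^7H^4/\varepsilon^2)$.*

*(a) There are states $x_{h,j}$ and vectors $w_{h,j}\in\mathbb R^d$ such that the recursion*

$$\hat\theta_H=\rho_H,\qquad\hat\theta_h=\rho_h+\sum_{j=1}^{n_0}w_{h,j}\max_a\langle\varphi_{h+1}(x_{h,j},a),\hat\theta_{h+1}\rangle$$

*satisfies $|\max_a\langle\varphi_1(x_1,a),\hat\theta_1\rangle-V^*(\rho)|\le\varepsilon$ for all admissible $\rho$.*

*(b) If the MDP is linear, it has an $\varepsilon$-accurate LP of size $O(HAn_0)$.*

The proof is in Appendix A. Linearity is used only to make the weights $\langle\varphi_h(x,a),w_{h,j}\rangle$ nonnegative, which lets an LP treat them as flows.

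## 5 Lower Bounds under Bellman Completeness

Our main result shows that part (b) has no analogue under completeness alone.

**Theorem 2.** *There is a constant $c>0$ with the following property. For every sufficiently large $d$, there is a Bellman-complete MDP with $d$ features, horizon $d$ and five actions for which every $d^{-35}$-accurate $k$-local program of size $m$ satisfies*

$$k\log(md)\ge c\,d^{1/3}.$$

*In particular, $m=\exp(\Omega(d^{1/3}))$ for LPs and for every fixed $k$.*

We have not optimized the exponent 35. The last stage of our MDP has a continuum of states. Rounding them to a finite $\zeta$-net changes $V^*$ by at most $\zeta$ and preserves (1) up to $\zeta\|\theta\|$. The bound therefore also holds, at accuracy $d^{-35}-\zeta$, for finite MDPs with arbitrarily small inherent Bellman error.

### 5.1 A convex function with no small program

For matrices $\Gamma_1,\dots,\Gamma_n$ and $w\in\mathbb R^n$, write $\Gamma_w=\sum_iw_i\Gamma_i$.

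**Lemma 3.** *For every $n\ge2$ there are symmetric $n\times n$ matrices $\Gamma_1,\dots,\Gamma_n$ with zero diagonal such that*

$$\|\Gamma_w\|_{\rm op}\le\frac{\|w\|}{\sqrt n}\ \text{ for all }w\in\mathbb R^n,\qquad\sum_i\|\Gamma_i\|_F^2=\frac{n-1}{144}.$$

Fix such matrices. For $\lambda\in\{\pm1\}^n$, the matrix $X_\lambda=I+\Gamma_\lambda$ has trace $n$ and satisfies $0\preceq X_\lambda\preceq2I$. For $\beta,\theta\in\mathbb R^n$, define

$$F(\beta,\theta)=\max_{\lambda\in\{\pm1\}^n}\big\{\langle\beta,\lambda\rangle+\theta^\top X_\lambda\theta\big\}=\|\theta\|^2+\sum_{i=1}^n\big|\beta_i+\theta^\top\Gamma_i\theta\big|.$$

The first expression shows that $F$ is convex, and the second that it is easy to evaluate. Let $\mathcal D=\{(\beta,\theta):\|\beta\|\le n^4,\ \|\theta\|\le n^2\}$.

**Proposition 4.** *If a $k$-local program of size $m$ with parameter $(\beta,\theta)$ satisfies $|U-F|\le1$ on $\mathcal D$, then $k\log(mn)=\Omega(n^{1/3})$.*

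*Proof sketch.* By duality, a small program approximates the kernel $(\theta-\xi)^\top X_\lambda(\theta-\xi)$ by a short sum of nonnegative products $a(\lambda,\xi)b(\theta)$. This kernel correlates with $(\theta-\xi)^\top\Gamma_\lambda(\theta-\xi)$, and we show that no product of non-negligible mass does. The correlation of a product is governed by the Hessian of a smoothed version of $b$. The matrices $\Gamma_i$ have small inner products with rank-one matrices. A Hessian need not have rank one, but each of its Fourier coefficients does. Appendix B gives the details. ∎

### 5.2 Realizing the function with five actions

**Proposition 5.** *Let $\kappa=n^{-34}/8$. For all large $n$, there are a Bellman-complete MDP with five actions and $d=H=n+1$, and an affine map $\rho(\cdot)$ from $\mathcal D$ to the admissible parameters, such that uniformly on $\mathcal D$,*

$$V^*(\rho(\beta,\theta))=\frac1{4n}+\kappa\big(F(\beta,\theta)+o(1)\big).$$

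*Proof sketch.* The agent chooses $\lambda$ one sign at a time. The environment then draws a short vector $u$ with second moment proportional to $X_\lambda$. A final choice between $\langle u,\theta\rangle$ and a uniformly distributed offer has a value that is quadratic in $\langle u,\theta\rangle$. Its mean is thus affine in $\lambda$, although the law of $u$ is not.

The quadratic formula fails when $\langle u,\theta\rangle$ exceeds the range of the offer, whereas (1) must hold for every parameter. We use four actions to make this range a gauge of a three-dimensional Gaussian vector. The defect is then of fourth order in $u$, and a small extra component of the transition kernel cancels it exactly. Appendix C gives the details. ∎

*Proof of Theorem 2.* Take this MDP with $n=d-1$. Given a $d^{-35}$-accurate program, replace its objective by $\kappa^{-1}\big(\ell(\rho(\beta,\theta),z)-\frac1{4n}\big)$. Since $d^{-35}=o(\kappa)$, the new value is within 1 of $F$ on $\mathcal D$ for large $d$. Proposition 4 applies. ∎

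### 5.3 Consequences for model optimism

Call a confidence set *separable* if it is nonempty and consists of the distributions $p$ with $\sum_yD_y(p(y))\le\epsilon$, for convex functions $D_y$ that may take the value $+\infty$. This covers the total variation, weighted $\ell_\infty$, relative entropy and $\chi^2$ sets in [1, Table 1].

**Corollary 6.** *Consider any tabular model with $S$ states, $A'$ actions, horizon $H'$, rewards affine in $\rho$, and a fixed separable confidence set for each state, action and stage. Suppose that, for all admissible $\rho$, its optimistic value is within $d^{-35}$ of the value $V^*(\rho)$ of the MDP in Theorem 2. Then $SA'H'=\exp(\Omega(d^{1/3}))$.*

*Proof.* As in [1], use the variables $q=q_h(x,a)$ and $J_y=q\,\widetilde P_h(y|x,a)$, in which the flow constraints and the objective are linear. Each confidence constraint becomes $\sum_yJ_y=q$, $\sum_yt_y\le\epsilon q$ and

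$$(J_y,q,t_y)\in\{s\,(p,1,t):\ s\ge0,\ p\in[0,1],\ t\ge D_y(p)\}\quad\text{for all }y.$$

This is a 3-local program of size $O(S^2A'H')$. ∎

The recursion in Theorem 1(a) computes these same values with polynomially many operations. On our MDP it has no comparably small model-optimistic form of this kind, even approximately and even on a different state space.

## 6 Conclusion

Small dynamic programs and small linear programs both exist for linear MDPs. Under Bellman completeness only the former are guaranteed, and five actions suffice for an exponential gap. The duality-based approach to optimism therefore cannot reach this class through a small, reward-independent program of the kind used for tabular and linear MDPs. The bound does not restrict algorithms that generate constraints after seeing the reward.

We have not determined the least number of actions that forces such a gap. Our argument also stops short of semidefinite programs with large blocks. Indeed, $F$ is the maximum of $\langle\beta,\lambda\rangle+2\langle\theta,z\rangle-t$ subject to $\lambda\in[-1,1]^n$ and $\left(\begin{smallmatrix}X_\lambda&z\\z^\top&t\end{smallmatrix}\right)\succeq0$.

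# Appendix

## A Proof of the Upper Bounds

At each stage we work in the span of the features. To ease notation we assume it has dimension $d$. Choose $d$ state-action pairs whose features have absolute determinant at least half of the supremum (a barycentric spanner [18]), and use these features as the basis. By Cramer's rule, $\|\varphi_h\|_\infty\le2$ in the new coordinates. The coordinates of $\theta_h$ are now optimal action values, so $\|\theta_h\|_\infty\le H$.

Fix $h<H$. Let $\mu_1,\dots,\mu_d$ be the next-state laws of the chosen pairs, let $\nu$ be their average, and let $w_i=\mathrm d\mu_i/\mathrm d\nu\in[0,d]$. Applying (1) at these pairs gives

$$\mathcal T_h\theta=\mathbb E_{x\sim\nu}\Big[w(x)\max_a\langle\varphi_{h+1}(x,a),\theta\rangle\Big].$$

Draw $x_{h,1},\dots,x_{h,n_0}$ independently from $\nu$ and set $w_{h,j}=w(x_{h,j})/n_0$. Let $\widehat{\mathcal T}_h$ be the resulting empirical average.

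On the cube $\|\theta\|_\infty\le1$, each coordinate of the integrand is bounded by $2d^2$ and is $2d^2$-Lipschitz. Put $\tau=\varepsilon/(2H^2)$. Apply Hoeffding's inequality on a net of the cube with $n_0=\widetilde O(d^7/\tau^2)$, and extend by homogeneity. With positive probability,

$$|\langle z,\widehat{\mathcal T}_h\theta-\mathcal T_h\theta\rangle|\le\tau\|\theta\|_\infty\qquad\text{for all }\theta\text{ and all }\|z\|_\infty\le2.\tag{2}$$

**Part (a).** The vectors $\hat\theta_h$ are the exact optimal parameters for the reward parameters $\rho_h+\widehat{\mathcal T}_h\hat\theta_{h+1}-\mathcal T_h\hat\theta_{h+1}$. If $\|\hat\theta_{h+1}\|_\infty\le2H$, then by (2) the rewards at stage $h$ change by at most $\varepsilon/H\le1$. Backward induction shows that all modified rewards are bounded by 2 and that $\|\hat\theta_h\|_\infty\le2H$ for all $h$. The optimal value thus changes by at most $\varepsilon$.

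**Part (b).** In a linear MDP, $\langle\varphi_h(x,a),w(\cdot)\rangle$ is the density of $P_h(\cdot|x,a)$ with respect to $\nu$. Almost surely, $\langle\varphi_h(x,a),w_{h,j}\rangle\ge0$ for a countable dense set of features, and hence for all features. Consider maximizing $\sum_h\langle\rho_h,z_h\rangle$ subject to

$$z_1\in\operatorname{conv}\{\varphi_1(x_1,a)\}_a,\qquad\|z_h\|_\infty\le2,\qquad q\ge0,$$

$$\sum_aq_h(j,a)=\langle z_h,w_{h,j}\rangle,\qquad\Big\|z_{h+1}-\sum_{j,a}q_h(j,a)\varphi_{h+1}(x_{h,j},a)\Big\|_1\le\tau.$$

This is an LP of size $O(HAn_0)$. By (2), every feasible point satisfies

$$\langle z_{h+1},\theta_{h+1}\rangle\le\langle z_h,\widehat{\mathcal T}_h\theta_{h+1}\rangle+\tau H\le\langle z_h,\theta_h-\rho_h\rangle+2\tau H.$$

Summing over $h$ bounds the objective by $\langle z_1,\theta_1\rangle+\varepsilon\le V^*(\rho)+\varepsilon$.

Conversely, let $z_h$ be the expected features of an optimal policy, so that $\langle z_h,w_{h,j}\rangle\ge0$. Given $z_h$, the vectors that the last two constraints allow at stage $h+1$ form a nonempty compact convex set. Its support function is

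$$\langle z_h,\widehat{\mathcal T}_h\theta\rangle+\tau\|\theta\|_\infty\ \ge\ \langle z_h,\mathcal T_h\theta\rangle\ \ge\ \langle z_{h+1},\theta\rangle.$$

The set therefore contains $z_{h+1}$, and the value of the LP is at least $V^*(\rho)$. ∎

## B Proof of the Lower Bound for $F$

### B.1 The proof of Lemma 3

Take $n$ symmetric matrices $Z_i$ with zero diagonal and independent uniform signs above it. For unit vectors $w,u,v$, the form $\sum_iw_iu^\top Z_iv$ is a sum of independent signs whose squared coefficients total at most 2. It exceeds $6\sqrt n$ in absolute value with probability at most $2e^{-9n}$.

The unit sphere has a $1/6$-net of size at most $13^n$, and $2e^{-9n}13^{3n}<1$. So for some choice of signs the form is at most $6\sqrt n$ in absolute value on all triples from the net. By trilinearity it is at most $12\sqrt n$ on all unit triples. Set $\Gamma_i=Z_i/(12n)$. ∎

Write $\Gamma^*(M)=(\langle\Gamma_i,M\rangle)_{i\le n}$. Lemma 3 gives

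$$\|\Gamma^*(uv^\top)\|\le n^{-1/2}\|u\|\|v\|.\tag{3}$$

Separating real and imaginary parts shows that (3) also holds for complex $u$ and real $v$. From now on $n$ is large.

### B.2 From a program to a nonnegative factorization

The next lemma adapts the factorization argument of [11, 12] to local programs. Let $\Omega=[-n^{5/4},n^{5/4})^n$ and $K(\lambda,\xi;\theta)=(\theta-\xi)^\top X_\lambda(\theta-\xi)$. For $\xi,\theta\in\Omega$ we have $0\le K\le n^4-5$.

**Lemma 7.** *Under the hypothesis of Proposition 4, there are measurable functions $a_l:\{\pm1\}^n\times\Omega\to[0,1]$ and $b_l:\Omega\to[0,1]$, for $l=1,\dots,R$, such that*

$$\Big|K(\lambda,\xi;\theta)-n^4\sum_{l=1}^Ra_l(\lambda,\xi)b_l(\theta)\Big|\le5\qquad\text{and}\qquad R\le\big(3n^4(m+1)\big)^{k+2}.$$

*Proof.* For $\theta\in\Omega$ let $p_\theta=(-\Gamma^*(\theta\theta^\top),\theta)$. By (3), its two components have norms at most $n^3$ and $n^{7/4}$, so $p_\theta\in\mathcal D/3$. The affine function

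$$t_{\lambda,\xi}(\beta,\theta)=\langle\beta,\lambda\rangle+2\xi^\top X_\lambda\theta-\xi^\top X_\lambda\xi$$

lies below $F$ and satisfies $F(p_\theta)-t_{\lambda,\xi}(p_\theta)=K(\lambda,\xi;\theta)$.

*Choosing feasible points.* We have $\min_{p\in\mathcal D}\sup_{z\in Q}(\ell(p,z)-t_{\lambda,\xi}(p))\ge-1$. The function is affine in each argument and $\mathcal D$ is compact and convex. The minimax theorem therefore gives $z_{\lambda,\xi}\in Q$ with

$$e(p):=\ell(p,z_{\lambda,\xi})-t_{\lambda,\xi}(p)\ge-2\qquad\text{for all }p\in\mathcal D.$$

Also $e(p_\xi)\le U(p_\xi)-F(p_\xi)\le1$. Since $e$ is affine and $2p_\xi-p_\theta\in\mathcal D$, we get $e(p_\theta)=2e(p_\xi)-e(2p_\xi-p_\theta)\le4$. Consequently the affine function $s_\theta(z)=F(p_\theta)+1-\ell(p_\theta,z)$, which is nonnegative on $Q$, satisfies

$$|s_\theta(z_{\lambda,\xi})-K(\lambda,\xi;\theta)|\le3.$$

*Splitting over the constraints.* Let $Q_0$ be the affine hull of $Q$ and let $Q_j=Q+\ker\Pi_j$. Then $Q=\bigcap_{j=0}^mQ_j$, and the relative interior of $Q$ lies in that of every $Q_j$. For convex sets with a common relative interior point, the support function of the intersection is the infimal convolution of the support functions, and the infimum is attained [19, Corollary 16.4.1]. Hence $s_\theta=\sum_{j=0}^ms_{\theta,j}$, where $s_{\theta,j}$ is affine and nonnegative on $Q_j$.

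A nonnegative affine function on a line is constant. Thus $s_{\theta,0}$ is constant on $Q$, and $s_{\theta,j}(z)$ is an affine function of $\Pi_jz$ for $j\ge1$.

*Clustering.* Restrict $\xi$ and $\theta$ to a finite grid so fine that rounding to it changes $K$ by at most 1. For each $j$, form the matrix with rows $(\lambda,\xi)$, columns $\theta$ and entries $s_{\theta,j}(z_{\lambda,\xi})$. It has rank at most $k+1$ and entries in $[0,n^4]$. By the usual volume bound, at most $(1+2n^4(m+1))^{k+1}$ of its rows approximate all of its rows within $1/(m+1)$ in the maximum norm.

Assign each row to one such center. For each center, let $a_l$ indicate the rows assigned to it, and let $b_l$ be the center divided by $n^4$. Extend both to $\Omega$ by rounding, and collect these products over all $j$. The total error is at most $3+1+1$. ∎

### B.3 Products have small correlation

We use the hyperplane separation method (see [20]). Identify $\Omega$ with a torus, and let $\int$ denote integration against its uniform probability measure. Let $\lambda$ and $\xi$ be uniform and let $\delta\sim\mathcal N(0,2I)$, all independent. For a bounded kernel $S$ define

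$$J_0(S)=\mathbb E\,S(\lambda,\xi;\xi+\delta),\qquad J_1(S)=\tfrac14\,\mathbb E\big[S(\lambda,\xi;\xi+\delta)\,\delta^\top\Gamma_\lambda\delta\big],$$

with addition on the torus. The next proof combines the level-one and level-two inequalities (see [21]) with van Hove's Fourier argument for passing from rank-one matrices to gradients [22].

**Lemma 8.** *Let $S=a(\lambda,\xi)b(\theta)$ with $a,b$ measurable and $[0,1]$-valued. For every $L\ge1$,*

$$J_1(S)\le13L^{3/2}n^{-1/2}\big(J_0(S)+6e^{-L}\big).$$

*Proof.* Let $g\sim\mathcal N(0,I)$ and define

$$\bar b(x)=\mathbb E\,b(x+g),\qquad\bar a_\lambda(x)=\mathbb E\,a(\lambda,x+g),\qquad\bar a=\mathbb E_\lambda\bar a_\lambda,\qquad v=\mathbb E_\lambda[\lambda\bar a_\lambda].$$

The Hessian of $\xi\mapsto\mathbb E\,b(\xi+\delta)$ is $\mathbb E[b(\xi+\delta)(\delta\delta^\top/4-I/2)]$, and $\Gamma_\lambda$ has zero trace. Moving half of the Gaussian smoothing onto $a$ therefore gives

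$$J_0=\int\bar a\bar b,\qquad J_1=\int\big\langle v,\Gamma^*(\nabla^2\bar b)\big\rangle.\tag{4}$$

Add $2e^{-L}$ to both $a$ and $b$. This leaves $J_1$ unchanged and increases $J_0$ by at most $6e^{-L}$. The ratio of any two values of $a$, or of $b$, is now at most $e^L$. It remains to prove $J_1\le13L^{3/2}n^{-1/2}J_0$ for such functions.

*Pointwise bounds.* If $0<f\le e^L\,\mathbb Ef$, Jensen's inequality gives $\mathbb E[fZ]/\mathbb Ef\le L+\log\mathbb Ee^Z$. We apply this to two kinds of variable $Z$.

First take $Z=\sqrt{2L}\langle w,g\rangle$ or $Z=\sqrt{2L}\langle w,\lambda\rangle$ for a unit vector $w$. In both cases $\log\mathbb Ee^Z\le L$. Next take $Z=(g^\top Mg-\operatorname{tr}M)/4$, where $M$ is symmetric with $\|M\|_F=1$ and eigenvalues $\chi_j$. Then

$$\log\mathbb Ee^Z=\tfrac12\sum_j\big(-\log(1-\chi_j/2)-\chi_j/2\big)\le\tfrac18.$$

Since $\nabla\bar b(x)=\mathbb E[g\,b(x+g)]$ and $\nabla^2\bar b(x)=\mathbb E[(gg^\top-I)b(x+g)]$, and likewise for $\bar a$, we obtain at every point

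$$\|v\|\le\sqrt{2L}\,\bar a,\qquad\|\nabla\bar a\|\le\sqrt{2L}\,\bar a,\qquad\|\nabla\bar b\|\le\sqrt{2L}\,\bar b,\qquad\|\nabla^2\bar b\|_F\le5L\,\bar b.\tag{5}$$

*The Fourier step.* Let $Y$ be a smooth vector field on the torus. The Fourier coefficient of its Jacobian $\nabla Y$ at frequency $\omega$ is the rank-one matrix $\mathrm i\,\widehat Y(\omega)\omega^\top$. Parseval's identity and (3) give

$$\|\Gamma^*(\nabla Y)\|_{L^2}\le n^{-1/2}\|\nabla Y\|_{L^2},\tag{6}$$

where matrices carry the Frobenius norm.

Take $\phi=\sqrt{\bar a/\bar b}$ and $Y=\phi\nabla\bar b$, so that $\nabla Y=\phi\nabla^2\bar b+\nabla\bar b\,\nabla\phi^\top$. By (5) we have $\|\nabla\phi\|\le\sqrt{2L}\,\phi$, and hence

$$\|\nabla\bar b\|\,\|\nabla\phi\|\le2L\sqrt{\bar a\bar b},\qquad\|\nabla Y\|_F\le7L\sqrt{\bar a\bar b}.$$

Applying (6) to $\nabla Y$ and (3) to $\nabla\bar b\,\nabla\phi^\top$ yields $\|\phi\,\Gamma^*(\nabla^2\bar b)\|_{L^2}\le9Ln^{-1/2}\sqrt{J_0}$. Finally, (4), (5) and the Cauchy–Schwarz inequality give

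$$J_1\le\sqrt{2L}\int\sqrt{\bar a\bar b}\;\phi\,\|\Gamma^*(\nabla^2\bar b)\|\le9\sqrt2\,L^{3/2}n^{-1/2}J_0.\qquad∎$$

### B.4 The proof of Proposition 4

Take the functions from Lemma 7. Multiply each $a_l$ by the indicator of $\xi\in\Omega'=(1-\frac1{2n})\Omega$, a set of measure $|\Omega'|\ge1/2$. Let $S=n^4\sum_la_lb_l$, so that $0\le S\le n^4$.

For $\xi\in\Omega'$, the sum $\xi+\delta$ wraps around the torus only if $\|\delta\|_\infty\ge n^{1/4}/2$. This event has probability at most $2ne^{-\sqrt n/16}$, so by Cauchy–Schwarz it contributes $o(1)$ to the expectations below. Outside it, $S(\lambda,\xi;\xi+\delta)$ is within 5 of $\delta^\top X_\lambda\delta$. For fixed $\lambda$,

$$\mathbb E[\delta^\top X_\lambda\delta]=2n,\qquad\mathbb E\big[\delta^\top X_\lambda\delta\cdot\delta^\top\Gamma_\lambda\delta\big]=\mathbb E\big[(\delta^\top\Gamma_\lambda\delta)^2\big]=8\|\Gamma_\lambda\|_F^2.$$

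Moreover, $\mathbb E_\lambda\|\Gamma_\lambda\|_F^2=(n-1)/144$. For large $n$ it follows that

$$J_0(S)\le3n,\qquad J_1(S)\ge2|\Omega'|\,\frac{n-1}{144}-O(\sqrt n)\ge\frac n{200}.$$

Choose $L=(\sqrt n/15600)^{2/3}$, so that $13L^{3/2}n^{-1/2}=1/1200$. Summing Lemma 8 over the $R$ products gives

$$\frac n{200}\le\frac{3n+6n^4Re^{-L}}{1200}.$$

Thus $R\ge e^L/(2n^3)$. Comparing with the bound on $R$ in Lemma 7 gives $k\log(mn)=\Omega(n^{1/3})$. ∎

## C Construction of the MDP

### C.1 An exactly quadratic value from five actions

Let $f_1,\dots,f_4$ be the vectors in $\{\pm1\}^3$ whose coordinates have product 1, and let $N(y)=\max_l\langle f_l,y\rangle$. Each of $\pm e_1,\pm e_2,\pm e_3$ is the midpoint of two of these vectors, so $N(y)\ge\|y\|_\infty$.

Let $y_0=(\frac12,\frac12,0)$, let $\sigma$ be a uniform sign, and let $G$ be an independent $3\times n$ standard Gaussian matrix. Put $B=[\sigma y_0,\ G]$. For $\vartheta=(\vartheta_0,\vartheta')\in\mathbb R\times\mathbb R^n$, write $y=B\vartheta$. Set $\eta=n^{-9}$ and define

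$$W=C_0\eta^4(1+\|G\|_F)^4e^{2\eta\|G\|_F},\qquad\alpha_0(\vartheta)=\mathbb E\Big[\frac{N(y)}2+W\|y\|\Big],\qquad\alpha_2(\vartheta)=\mathbb E\Big[\frac1{4N(y)}\Big],$$

where the absolute constant $C_0$ is chosen below. If $\vartheta'\ne0$, then $y$ has a smooth, bounded, even density $p$ on $\mathbb R^3$, so $\alpha_2$ is finite. If $\vartheta'=0$, we set $\alpha_2=0$. Gaussian moment bounds give

$$\mathbb E\big[W(1+\|G\|_F)\big]=O(\eta^4n^{5/2}).\tag{7}$$

For a tuple $v=(v_1,\dots,v_5)$ of vectors in $\mathbb R^{n+1}$, write $|v|=\max_a\|v_a\|$.

**Lemma 9.** *For large $n$ and every $u\in\mathbb R^n$ with $\|u\|=\eta$, there is a finite nonnegative measure $\mu_u$ on such tuples with $\int|v|\,\mathrm d\mu_u\le n$ and*

$$\int\max_a\langle v_a,\vartheta\rangle\,\mathrm d\mu_u(v)=\alpha_0(\vartheta)+\alpha_2(\vartheta)\langle u,\vartheta'\rangle^2\qquad\text{for all }\vartheta\in\mathbb R^{n+1}.$$

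*Proof.* Write $s=\langle u,\vartheta'\rangle$. The measure is the sum of two components.

*The main component.* Let $\sigma'$ be a uniform sign and let $t$ be uniform on $[0,1]$, independent of each other and of $B$. Take the law of

$$\big(\sigma'(0,u),\ tB^\top f_1,\ \dots,\ tB^\top f_4\big).$$

For every number $N>0$, direct integration gives

$$\mathbb E_{\sigma',t}\max\{\sigma's,\,tN\}=\frac N2+\frac{s^2}{4N}-\frac{(|s|-N)_+^2}{4N}.$$

This component therefore contributes $\mathbb E[N(y)/2]+\alpha_2s^2-D$. Here $D=0$ if $s=0$, and otherwise

$$D=\mathbb E\,\frac{(|s|-N(y))_+^2}{4N(y)}=s^4\int_{\mathbb R^3}\psi(w)\,p(sw)\,\mathrm dw,\qquad\psi(w)=\frac{(1-N(w))_+^2}{4N(w)}.$$

We substituted $y=|s|w$ and used that $p$ is even. The function $\psi$ is integrable and supported in $[-1,1]^3$.

*Rewriting the defect.* In three dimensions the Laplacian satisfies $\Delta\|z\|=2/\|z\|$ and $\Delta\|z\|^{-1}=-4\pi\delta_0$. Hence, for $s\ne0$,

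$$\Delta_w^2\,\mathbb E\|y-sw\|=-8\pi s^4p(sw).$$

Subtracting $sw$ from $y$ is the same as subtracting $wu^\top$ from $G$. The Gaussian change of measure thus gives

$$\mathbb E\|y-sw\|=\mathbb E\big[\|y\|\Lambda_w\big],\qquad\Lambda_w=\exp\big(-w^\top Gu-\eta^2\|w\|^2/2\big).$$

Differentiating under the expectation, we obtain

$$D=\mathbb E\big[\|y\|\,\Xi_u\big],\qquad\Xi_u=-\frac1{8\pi}\int\psi(w)\,\Delta_w^2\Lambda_w\,\mathrm dw.\tag{8}$$

When $s=0$, both sides of the first identity vanish, because $\mathbb E[\|y\|\Lambda_w]$ does not depend on $w$. The weight $\Xi_u$ depends on $u$ and $G$ but not on $\vartheta$.

On $[-1,1]^3$ we have $\Lambda_w\le e^{2\eta\|G\|_F}$. The exponent of $\Lambda_w$ has gradient of norm at most $\eta(1+\|G\|_F)$ and Hessian $-\eta^2I$. Every fourth derivative of $\Lambda_w$ is therefore at most a constant times $\eta^4(1+\|G\|_F)^4\Lambda_w$ in absolute value. These bounds justify the interchanges leading to (8). They also give $|\Xi_u|\le W$ for a suitable $C_0$.

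*The correcting component.* Let $\omega$ be uniform on the unit sphere of $\mathbb R^3$ and independent of $B$. Take the law of

$$\big(2B^\top\omega,\ -2B^\top\omega,\ 0,\ 0,\ 0\big),$$

with $G$ reweighted by the nonnegative factor $W+\Xi_u$. Since $\mathbb E_\omega[2|\langle\omega,y\rangle|]=\|y\|$, this component contributes $\mathbb E[W\|y\|]+D$ by (8).

Adding the two components cancels $D$ and proves the identity. By (7), $\int|v|\,\mathrm d\mu_u=O(\sqrt n)$, which is at most $n$ for large $n$. ∎

### C.2 The proof of Proposition 5

**States and features.** At stage $h\le n$, the state is a string $(\lambda_1,\dots,\lambda_{h-1})$ of signs. The first action appends $\lambda_h=1$, and the other four append $\lambda_h=-1$. The feature vector of the state-action pair is

$$\varphi_h=(1,\lambda_1,\dots,\lambda_h,0,\dots,0)/\sqrt d.$$

At stage $n+1$, the state is a tuple $x$ of five vectors in the unit ball of $\mathbb R^d$, and $\varphi_{n+1}(x,a)=x_a$.

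**The last transition.** Given the full string $\lambda$, take a spectral decomposition $X_\lambda=\sum_j\chi_ju_ju_j^\top$ with unit vectors $u_j$. The numbers $\chi_j/n$ form a probability vector. Let $\mu_\lambda=\sum_j(\chi_j/n)\,\mu_{\eta u_j}$. By Lemma 9, the measure $|v|\,\mu_\lambda(\mathrm dv)/n$ has mass at most 1.

Draw $v$ from this measure and move to the state $v/|v|$. With the remaining probability, move to the zero tuple. For all $\vartheta\in\mathbb R^d$, Lemma 9 gives

$$\mathbb E\Big[\max_a\langle x_a,\vartheta\rangle\,\Big|\,\lambda\Big]=\frac{\alpha_0(\vartheta)}n+\frac{\eta^2\alpha_2(\vartheta)}{n^2}\,\vartheta'^\top X_\lambda\vartheta'.\tag{9}$$

**Completeness.** The right side of (9) is affine in $\lambda$, and hence linear in $\varphi_n$. This proves (1) for $h=n$. For $h<n$, index coordinates from 0. Maximizing over the next sign gives $\langle\varphi_h,\vartheta\rangle+|\vartheta_{h+1}|/\sqrt d$, so (1) holds with $\mathcal T_h\vartheta=\vartheta+|\vartheta_{h+1}|e_0$.

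**Rewards.** For $(\beta,\theta)\in\mathcal D$, put $\vartheta=(1,n^{-7}\theta)$ and

$$\rho_n=\kappa\sqrt d\,(0,\beta),\qquad\rho_{n+1}=\vartheta/2,\qquad\rho_h=0\ \text{ for }h<n.$$

This parameter is admissible and affine in $(\beta,\theta)$. Since $\eta^2n^{-14}/(2n^2)=4\kappa$, equation (9) yields

$$V^*=\frac{\alpha_0(\vartheta)}{2n}+\kappa\max_\lambda\Big\{\langle\beta,\lambda\rangle+4\alpha_2(\vartheta)\,\theta^\top X_\lambda\theta\Big\}.\tag{10}$$

It remains to estimate $\alpha_0$ and $\alpha_2$. Here $y$ is distributed as $\sigma y_0+rg$, where $g\sim\mathcal N(0,I_3)$ and $r=n^{-7}\|\theta\|\le n^{-5}$. For either sign $\sigma$, one vector $f_l$ has inner product 1 with $\sigma y_0$, and the others have inner product at most 0. On the event $r\|g\|\le1/4$, this vector gives

$$N(y)=1+r\langle f_l,g\rangle\ge\tfrac12.$$

The complementary event has probability $O(r^j)$ for every fixed $j$. As $g$ is centered, $\mathbb E\,N(y)=1+O(r^8)$. Together with (7) and $\|y\|\le1+\|G\|_F$, this gives

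$$\frac{\alpha_0(\vartheta)}{2n}=\frac1{4n}+O(n^{-34.5})=\frac1{4n}+o(\kappa).$$

If $\theta\ne0$, the density of $y$ is $O(r^{-3})$, so $\mathbb E[N(y)^{-2}]=O(r^{-3})$. Applying Cauchy–Schwarz on the complementary event shows that $4\alpha_2(\vartheta)=1+O(r)$. Since $\theta^\top X_\lambda\theta\le2n^4$, replacing $4\alpha_2(\vartheta)$ by 1 changes the maximum in (10) by $O(1/n)$. If $\theta=0$, it changes nothing. Thus $V^*=\frac1{4n}+\kappa(F+o(1))$ uniformly on $\mathcal D$. ∎
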